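# Traps for the damped Newton method for the Navier–Stokes equation, in every bounded Lipschitz domain and for all data

Claude

*Autonomous unpublished manuscript*

**Abstract.** The $H^{-1}$ least-squares method of Lemoine and Münch for the steady Navier–Stokes equation, and for a step of the implicit Euler scheme, is a damped Newton method. We ask whether some choice of the damping makes it converge from a generic initial guess, at least for small data. The answer is negative for every damping that does not increase the least-squares functional. In every bounded Lipschitz domain of dimension $d=2$ or $3$, for every viscosity, time step and data (zero data included), we construct an $H^1$-open set of initial guesses from which the iterates are well defined and converge to a field that is not a solution, nor even a critical point of the functional. This set is dense for the $L^p$ norm for every $p<d$. The proof builds folds of the Navier–Stokes operator out of dilute arrays of small eddies. It also gives, in every such domain, forces for which the functional has a spurious local minimum.

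**Mathematics Subject Classification** 35Q30 · 49M15 · 65J15 · 35B27

## 1 Introduction–motivation

Throughout, $\Omega$ is a bounded Lipschitz domain of $\mathbb R^d$ with $d\in\{2,3\}$. We write $\mathcal V$ for the smooth divergence-free fields with compact support in $\Omega$, and $V$ for their closure in $H^1_0(\Omega)^d$. Given $\nu>0$, $\alpha\ge0$, $f\in H^{-1}(\Omega)^d$ and $g\in L^2(\Omega)^d$, we consider
$$
\alpha y-\nu\Delta y+(y\cdot\nabla)y+\nabla\pi=f+\alpha g,\qquad y\in V. \tag{1}
$$
For $\alpha=0$ this is the steady Navier–Stokes equation. For $\alpha=1/\delta t$ it is one step of the implicit Euler scheme, $g$ being the velocity at the previous time.

We equip $V$ with the scalar product $\langle y,z\rangle=\alpha\int_\Omega y\cdot z+\nu\int_\Omega\nabla y:\nabla z$ and its norm $\|\cdot\|$. Let $r(y)\in V$ be the Riesz representative of the residual of (1), and let $L(y)=r'(y)$. The least-squares method of Bristeau et al. [1] minimizes
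$$
E(y)=\tfrac12\|r(y)\|^2 .
$$
Lemoine and Münch [9] do so by the damped Newton iteration
$$
y_{k+1}=y_k-\lambda_kY_k,\qquad L(y_k)Y_k=r(y_k), \tag{2}
$$
where $\lambda_k$ minimizes $E(y_k-\lambda Y_k)$ over an interval $[0,m]$, $m\geq 1$. We call this choice the *exact line search*. More generally, we call real steps $\lambda_k$ *monotone* if $E(y_{k+1})\le E(y_k)$ for all $k$. The rules of Armijo, Goldstein and Wolfe are monotone, as are their randomized versions.

It is proved in [9, Theorem 1] that (2) converges to the solution when $y_0=g$ and $\alpha$ is large in terms of the data. The case $\alpha=0$ is studied in [11]. For the space-time version of the method, where the linearized problem is parabolic, convergence from every initial guess is obtained in [10]. The abstract of [9] announces the same property for (1), although its theorems restrict $y_0$ and its experiments report failures at small viscosity. Its proofs, like the classical theory [5], keep the iterates in a region where $L(y)$ is invertible.

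The fields where $L(y)$ is not invertible form a closed set with empty interior, so one may hope that a line search usually avoids them. This leads to the following question. *When the data are small, or even zero, does some monotone damping make (2) converge to the solution from a generic initial guess?* Zero data are the most favorable case: $E$ then has no critical point other than the solution (see Sect. 4.3).

We show that the answer is negative for all data. There is an open subset of $V$ from which every monotone damping converges to a field that is not a critical point of $E$ (Theorem 2). This set is dense for the $L^p$ norm when $p<d$. In three dimensions, the method therefore fails from initial guesses whose error has arbitrarily small kinetic energy. For each fixed time step, the initialization $y_0=g$ fails in the same way for an open, $L^p$-dense set of fields $g$ (Theorem 3). These results do not cover undamped or nonmonotone iterations, nor other descent directions.

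In finite dimension, it has been known since Powell's example [12] that Newton's method with a line search can stall at a singular Jacobian. The phenomenon is analyzed by Byrd, Marazzi and Nocedal [2]; see also [8]. Proposition 1 is a version of this mechanism for quadratic maps. Our main contribution is to show that the Navier–Stokes operator realizes it in every domain and for all data. This requires singular points of $L$ with control of their second-order behavior, whereas the classical singular points [14, 15] rely on particular geometries.

Our construction borrows three ideas. The first is the anisotropic kinetic alpha effect of Frisch, She and Sulem [6], by which small eddies act on large scales as a first-order operator. The second is dilute homogenization, in the spirit of [3]. The third is the use of plane waves to prescribe a Reynolds stress, as in convex integration [4].

Section 2 gives a condition under which a singular point traps the iterates. Section 3 constructs suitable singular fields in the whole space. Section 4 transplants them into $\Omega$ and proves the theorems.

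## 2 Analysis of the damped Newton method near a fold

### 2.1 Technical preliminary results

For a symmetric matrix field $\sigma\in L^2(\Omega)$, define $\mathcal G_\Omega\sigma\in V$ by $\langle\mathcal G_\Omega\sigma,w\rangle=-\int_\Omega\sigma:\nabla w$ for all $w\in V$. Let $h\in V$ represent $f+\alpha g$, and set $b(y)=\mathcal G_\Omega(y\otimes y)$. Then
$$
r(y)=y+b(y)-h,\qquad L(y)z=z+\mathcal G_\Omega(y\otimes z+z\otimes y),
$$
and
$$
r(y+z)=r(y)+L(y)z+b(z). \tag{3}
$$
The corrector of [9] is $-r(y)$. The operator $L(y)$ does not depend on $h$, and $L(y)-I$ is compact.

**Definition 1.** Assume that $\ker L(y_*)=\mathbb R\phi$ with $\phi\neq0$, and let $\psi$ span the orthogonal complement of the range of $L(y_*)$. Set
$$
\kappa=\langle\psi,b(\phi)\rangle,\qquad \omega=\langle\psi,r(y_*)\rangle,\qquad \Pi=\langle r(y_*),b(\phi)\rangle .
$$
We say that $y_*$ is a *trap* for the datum $h$ if
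$$
\omega\ne0,\qquad \Pi>0,\qquad 0<\gamma:=\frac{\|r(y_*)\|^2\,\kappa}{\omega\,\Pi}<\frac14 .
$$

These conditions do not depend on the normalization of $\phi$ and $\psi$. The condition $\kappa\neq0$ says that $y_*$ is a fold.

### 2.2 Behavior of the iterates near a trap

**Proposition 1.** *Let $y_*$ be a trap for $h_*$. Then $y_*$ is a limit of points where $L$ is invertible. Moreover, the following holds whenever $(y_0,h)$ is close enough to $(y_*,h_*)$ in $V\times V$ and $L(y_0)$ is invertible.*

*(i) For any monotone steps, all the $L(y_k)$ are invertible, and $y_k$ converges in $V$ to a limit $y_\infty$ with $E(y_\infty)\ge\frac12E(y_0)>0$ and $E'(y_\infty)\ne0$.*

*(ii) With the exact line search, $L(y_\infty)$ is singular, and $\lambda_k$ and $\|y_k-y_\infty\|$ tend to zero geometrically.*

*Proof.* Take $\|\phi\|=\|\psi\|=1$. We use a bordering argument, as in [7]. For $y$ near $y_*$, set
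$$
R=\big(L(y)+\langle\phi,\cdot\rangle\psi\big)^{-1},\qquad \mathfrak d(y)=1-\langle\phi,R\psi\rangle,\qquad W=\mathfrak d\,Rr+\langle\phi,Rr\rangle R\psi .
$$
Since $L(y)R=I-\langle\phi,R\,\cdot\rangle\psi$, the operator $L(y)$ is invertible if and only if $\mathfrak d(y)\ne0$. The Newton direction is then $Y=W/\mathfrak d$.

At $(y_*,h_*)$ we have $R\psi=\phi$ and $R^*\phi=\psi$. Hence
$$
\mathfrak d=0,\qquad W=\omega\phi,\qquad \langle r,b(W)\rangle=\omega^2\Pi>0,\qquad \mathfrak d'(y_*)W=2\kappa\omega>0 .
$$
The last inequality proves the first assertion. Below, $o(1)$ refers to the limit $(y,h)\to(y_*,h_*)$.

Let $y_+=y-\lambda Y$ satisfy $E(y_+)\le E(y)$. By (3),
$$
r(y_+)=(1-\lambda)r+\lambda^2\mathfrak d^{-2}b(W). \tag{4}
$$
If $|\lambda|\ge\frac12$, then $\|r(y_+)\|-\|r\|\ge\lambda^2(\mathfrak d^{-2}\|b(W)\|-10\|r\|)$, which is positive near the trap. So $|\lambda|<\frac12$, and squaring (4) gives
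$$
2\lambda^2(1-\lambda)\mathfrak d^{-2}\langle r,b(W)\rangle\le\lambda(2-\lambda)\|r\|^2 .
$$
Consequently
$$
\lambda=\vartheta\,\mathfrak d^2,\qquad y_+=y-\vartheta\,\mathfrak d\,W,\qquad 0\le\vartheta\le\frac{3\|r\|^2}{2\langle r,b(W)\rangle}.
$$
By the mean value theorem, $\mathfrak d(y_+)=(1-c\vartheta)\,\mathfrak d(y)$ with $c=2\kappa\omega+o(1)$. Here $0\le c\vartheta\le3\gamma+o(1)<1$. Thus $\mathfrak d(y_+)\ne0$ and
$$
\|y_+-y\|=\frac{\|W\|}{c}\big(|\mathfrak d(y)|-|\mathfrak d(y_+)|\big).
$$
By induction, the iterates are well defined, remain near $y_*$, and satisfy $\sum_{j\ge k}\|y_{j+1}-y_j\|\le C|\mathfrak d(y_k)|$.

We have $E(y_*)>0$ because $\omega\neq0$. Also $E'(y_*)\ne0$, since otherwise $r(y_*)=\omega\psi$, which gives $\gamma=1$. Assertion (i) follows by continuity.

Finally, for bounded $\vartheta$, (4) yields
$$
E(y_+)-E(y)=\mathfrak d^2\big(-\vartheta\|r\|^2+\vartheta^2\langle r,b(W)\rangle+O(\mathfrak d^2)\big).
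$$
The exact line search therefore selects $c\vartheta=\gamma+o(1)$. Hence $|\mathfrak d(y_{k+1})|\le(1-\gamma/2)|\mathfrak d(y_k)|$, which gives (ii). ∎

To find a trap, we look for a family of singular fields on which $\omega<0$, $\Pi>0$ and $\kappa$ changes sign.

## 3 Construction of singular fields in the whole space

### 3.1 Technical preliminary results

In this section $\nu=1$ and $\alpha=0$. Let $B$ be the ball of radius $2$ centered at the origin, $e=e_d$ and $X=C_b(\mathbb R^d)^d$.

Let $S$ be the fundamental solution of the Stokes system, and write $\mathcal G\sigma=S*(\nabla\cdot\sigma)=G*\sigma$. The kernel $G$ is odd, smooth away from the origin and homogeneous of degree $1-d$. In particular, $\mathcal G$ is bounded from $L^{3/2}\cap L^4$ to $X$, and $\nabla\mathcal G$ is bounded on $L^2$.

The operator $\mathcal G$ annihilates scalar multiples of the identity, so we identify a symmetric matrix with its traceless part. Let $\mathbb T$ be the space of linear maps from $\mathbb R^d$ to traceless symmetric matrices. A *coefficient* is a bounded function $\Gamma:\mathbb R^d\to\mathbb T$ supported in $B$. It defines a compact operator on $X$,
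$$
T_\Gamma\phi=\mathcal G(\Gamma\phi).
$$
A vector field $Z$ is identified with the coefficient $\Gamma_ZU=Z\otimes U+U\otimes Z$. If $\nabla\cdot Z=0$, then $I+T_Z$ is the whole-space analogue of $L(Z)$.

Let $\mu_1,\mu_2$ be squares of functions of $C_c^\infty(B)$, to be chosen in Sect. 3.3. Set
$$
\ell(\phi)=\int\mu_1\phi_d,\qquad F_0=\mathcal G(\mu_2\,e\otimes e),\qquad \mathcal M=I+T_\Gamma+\ell(\cdot)F_0 .
$$
When $\mathcal M$ is invertible, we define
$$
R=\mathcal M^{-1},\quad \phi=RF_0,\quad \mathfrak d=1-\ell(\phi),\quad \beta=\mathcal G(\phi\otimes\phi),\quad \kappa=\ell R\beta . \tag{5}
$$
These satisfy
$$
(I+T_\Gamma)\phi=\mathfrak d\,F_0,\qquad \ell R\,(I+T_\Gamma)=\mathfrak d\,\ell . \tag{6}
$$
The first identity gives $|\phi|\le C(1+|x|)^{1-d}$, so $\beta$ is well defined. When $\mathfrak d=0$, the kernel of $I+T_\Gamma$ is $\mathbb R\phi$, and the nonzero functional $\ell R$ annihilates its range.

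**Definition 2.** Let $Q=[-s_0,s_0]\times[\frac12,2]$. A family of coefficients $\Gamma_\theta$, continuous in $L^\infty$ with respect to $\theta=(s,t)\in Q$, is a *cusp family* if:

- $\mathcal M$ is invertible for all $\theta\in Q$;
- $\mathfrak d>0$ for $s=-s_0$ and $\mathfrak d<0$ for $s=s_0$;
- $\kappa<0$ for $t=\frac12$ and $\kappa>0$ for $t=2$.

**Definition 3.** We write $\Gamma_n\rightsquigarrow\Gamma$ if $(\Gamma_n)$ is bounded in $L^1$ and the following holds. Suppose that, along some subsequence, $(\phi_n)$ is bounded in $X$ and $\phi_n+T_{\Gamma_n}\phi_n\to F$ in $X$. Then a further subsequence converges almost everywhere to some $\phi\in X$, with
$$
\phi+T_\Gamma\phi=F,\qquad \int\Gamma_n\phi_n\to\int\Gamma\phi,\qquad \limsup\|\phi_n\|_X\le C\|\phi\|_X .
$$
Continuous families $\Gamma^n_\theta$ *approximate* $\Gamma_\theta$ if $\Gamma^n_{\theta_n}\rightsquigarrow\Gamma_\theta$ whenever $\theta_n\to\theta$.

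**Lemma 1.** *(a) Let $\Gamma_n\rightsquigarrow\Gamma$, and let $N=0$ or $N=\ell(\cdot)F_0$. If $I+T_\Gamma+N$ is invertible, then so is $I+T_{\Gamma_n}+N$ for large $n$, with uniformly bounded inverse. If $F_n\to F$ in $X$, the corresponding solutions satisfy $\phi_n\to\phi$ in $L^1_{loc}$ and $\int\Gamma_n\phi_n\to\int\Gamma\phi$.*

*(b) Families approximating a cusp family are cusp families for large $n$. Along $\theta_n\to\theta$, the fields defined by (5) satisfy $\phi_n\to\phi$ in $L^3\cap L^8$.*

*Proof.* (a) Suppose that $\|\phi_n\|_X=1$ and $(I+T_{\Gamma_n}+N)\phi_n\to0$ along a subsequence. We may assume that $N\phi_n$ converges. The limit $\phi$ of Definition 3 then solves $(I+T_\Gamma+N)\phi=0$. So $\phi=0$ and $\|\phi_n\|_X\to0$, a contradiction. The Fredholm alternative gives the uniform invertibility. The convergences follow from Definition 3 and the uniqueness of the limit.

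(b) By (a), (6) and the $L^1$ bound on the coefficients, $|\phi_n|\le C(1+|x|)^{1-d}$. Hence $\phi_n\to\phi$ in $L^3\cap L^8$, and $\beta_n\to\beta$ in $X$. By (a) again, $\mathfrak d_n(\theta_n)\to\mathfrak d(\theta)$ and $\kappa_n(\theta_n)\to\kappa(\theta)$. Thus $\mathfrak d_n$ and $\kappa_n$ converge uniformly on $Q$. ∎

### 3.2 Dilute arrays of eddies

If $I+T_\Gamma$ is invertible, we define $\mathbf P(\Gamma)\in\mathbb T$ by
$$
\mathbf P(\Gamma)U=\int\Gamma\,(I+T_\Gamma)^{-1}U,\qquad U\in\mathbb R^d .
$$
This is the total stress produced in response to a uniform flow $U$.

An *eddy* is a divergence-free field $Z\in C_c^\infty(B)^d$ such that $I+T_Z$ is invertible. Let $\mathbb P\subset\mathbb T$ be the linear span of the $\mathbf P(Z)$ over all eddies. It is invariant under $O(d)$. Replacing $Z(x)$ by $-Z(-x)$ changes the sign of $\mathbf P(Z)$, so combinations with nonnegative weights already give all of $\mathbb P$.

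**Lemma 2.** *Let $\Gamma_\theta(x)\in\mathbb P$ be continuous in $(\theta,x)$ and supported in a fixed closed ball $B'\subset B$. Then it is approximated by families of divergence-free fields $Z^n_\theta\in C_c^\infty(B)^d$ that are continuous in $C^1$ with respect to $\theta$.*

*Proof.* Write $\Gamma_\theta=\sum_{i=1}^Ja_{i,\theta}\mathbf P(Z_i)$, with eddies $Z_i$ and continuous weights $a_{i,\theta}\ge0$ supported in $B'$. At each point $x_j\in B'$ of the lattice $n^{-1}(\mathbb Z^d+ie_1/J)$, place the field
$$
\varepsilon_j^{-1}Z_i\Big(\frac{x-x_j}{\varepsilon_j}\Big),\qquad \varepsilon_j^{d-1}=n^{-d}\big(a_{i,\theta}(x_j)+n^{-1}\big).
$$
Let $Z^n_\theta$ be the sum of these fields over all $J$ lattices. It is bounded in $L^1$. The balls $B_j=B(x_j,\frac1{2Jn})$ are disjoint, and $\varepsilon_j=o(1/n)$.

Let $\theta_n\to\theta$. Let $(\phi_n)$ be bounded in $X$, with $F_n:=\phi_n+T_{Z^n_{\theta_n}}\phi_n\to F$. Denote by $\sigma_j$ the part of $\Gamma_{Z^n_{\theta_n}}\phi_n$ supported in $B_j$, so that $\|\sigma_j\|_{L^1}\le Cn^{-d}$.

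Let $G_n$ be a smooth truncation of $G$ that vanishes for $|x|\le\frac1{8Jn}$ and equals $G$ for $|x|\ge\frac1{4Jn}$. It satisfies
$$
|G_n|\le C(|x|+n^{-1})^{1-d},\qquad |\nabla G_n|\le C(|x|+n^{-1})^{-d}. \tag{7}
$$
Comparing sums with integrals, we see that the functions $G_n*\sum\sigma_j$ are uniformly bounded, decay uniformly at infinity, and share the modulus of continuity $C\eta\log(1/\eta)$. So, along a subsequence,
$$
\tilde\phi_n:=F_n-G_n*\sum_j\sigma_j\to\phi\quad\text{in }X .
$$

Outside the balls $B_j$ we have $\phi_n=\tilde\phi_n$. In $B_j$ we have, uniformly in $j$,
$$
\phi_n+G*\sigma_j=\tilde\phi_n+G_n*\sigma_j=\phi(x_j)+o(1).
$$
After rescaling by $\varepsilon_j$, the left side is $I+T_{Z_i}$ applied to $\phi_n$. Extend the $o(1)$ term continuously to $\mathbb R^d$ with the same bound, and invert. This gives
$$
\phi_n(x)=\Phi_i\Big(\frac{x-x_j}{\varepsilon_j}\Big)\phi(x_j)+o(1)\quad\text{in }B_j,\qquad \Phi_iU:=(I+T_{Z_i})^{-1}U .
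$$
In particular $\limsup\|\phi_n\|_X\le C\|\phi\|_X$. Since $\Phi_i\to I$ at infinity and $\sum\varepsilon_j^d\to0$, we also get $\phi_n\to\phi$ in measure.

Finally,
$$
\int\sigma_j=n^{-d}\big(a_{i,\theta}(x_j)\mathbf P(Z_i)\phi(x_j)+o(1)\big),
$$
so $\sum\sigma_j\rightharpoonup\Gamma_\theta\phi$ as measures. By (7), the points $x_j$ within distance $\eta$ of a given $x$ contribute $O(\eta+n^{-1})$ to $G_n*\sum\sigma_j(x)$. Hence $G_n*\sum\sigma_j\to T_{\Gamma_\theta}\phi$ pointwise, and $\phi+T_{\Gamma_\theta}\phi=F$. ∎

**Lemma 3.** *The tensor $\mathbf A$ defined by $\mathbf AU=U_d\,e\otimes e$ belongs to $\mathbb P$.*

*Proof.* Under $O(d)$, the space $\mathbb T$ is a sum of pairwise non-isomorphic irreducible subspaces: $H_1\oplus H_3$ if $d=2$, and $H_1\oplus H_2\oplus H_3$ if $d=3$. Here $H_1=\{\Gamma_v:v\in\mathbb R^d\}$, and $H_3$ is isomorphic to the harmonic cubic forms. The invariant subspace $\mathbb P$ is a sum of some of these. Fully symmetric tensors, such as $\mathbf A$, lie in $H_1\oplus H_3$. It is therefore enough to show that $\mathbb P$ contains $H_1$ and $H_3$.

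We use the following fact. Let $M$ be a symbol that is smooth away from $0$ and homogeneous of degree $-1$. For $\chi\in C_c^\infty$ and $\xi\ne0$, Fourier inversion gives
$$
M(-i\nabla)\big[\chi(x/n)e^{i\xi\cdot x}\big]=M(\xi)\chi(x/n)e^{i\xi\cdot x}+O(1/n)\quad\text{uniformly in }x. \tag{8}
$$
Below we take $\chi\ge0$, $\chi\neq0$.

*Step 1: $H_1\subset\mathbb P$.* Let $Z$ be smooth, divergence-free and compactly supported. After a dilation, $\varepsilon Z$ is an eddy for small $\varepsilon$. Each Taylor coefficient of $\varepsilon\mapsto\mathbf P(\varepsilon Z)$ lies in $\mathbb P$. The cubic one is $U\mapsto\int\Gamma_ZT_Z^2U$. For a traceless symmetric matrix $D$,
$$
D:\int\Gamma_ZT_Z^2U=-2\int\nabla W:\Gamma_Z\Phi,\qquad W=S*(DZ),\quad \Phi=T_ZU. \tag{9}
$$
With $\nabla^\perp=e_2\partial_1-e_1\partial_2$, take $Z=\nabla^\perp(\chi(x/n)\zeta)$, where
$$
\zeta=\sum_{a=1}^3\sin(\xi_a\cdot x),\qquad \xi_1=(2,1),\quad \xi_2=(-2,1),\quad \xi_3=(0,-2).
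$$
These vectors lie in the $(x_1,x_2)$ plane. Divide (9) by $n^d\int\chi^3$. By (8), the quotient converges to the mean value of the same expression for the periodic field $\nabla^\perp\zeta$.

For that field, $\Phi=\nabla^\perp\varphi$ and the planar part of $W$ is $\nabla^\perp w$, with
$$
\varphi=\sum_a\frac{U\cdot\xi_a}{|\xi_a|^2}\cos(\xi_a\cdot x),\qquad w=\sum_a\frac{\xi_a^\perp\cdot D\xi_a^\perp}{|\xi_a|^4}\sin(\xi_a\cdot x).
$$
The limit is thus the mean of $-2w\,(\nabla^\perp\zeta\cdot\nabla\Delta\varphi+\nabla^\perp\varphi\cdot\nabla\Delta\zeta)$. Only terms with three distinct indices contribute, and for these $\sin(\xi_a\cdot x)\sin(\xi_b\cdot x)\cos(\xi_c\cdot x)$ has mean $-\frac14$. We obtain
$$
-\frac{\xi_1^\perp\cdot\xi_2}{2}\sum_{(a,b,c)\text{ cyclic}}\frac{\xi_a^\perp\cdot D\xi_a^\perp}{|\xi_a|^4}\big(|\xi_b|^2-|\xi_c|^2\big)\,U\cdot\Big(\frac{\xi_b}{|\xi_b|^2}+\frac{\xi_c}{|\xi_c|^2}\Big).
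$$
The term $a=3$ vanishes. Removing the factor $-\frac2{25}$, we find that $\mathbb P$ contains the tensor
$$
\mathbf PU=(U\cdot\eta_1)\big(\xi_1^\perp\otimes\xi_1^\perp-\tfrac5dI\big)-(U\cdot\eta_2)\big(\xi_2^\perp\otimes\xi_2^\perp-\tfrac5dI\big),
$$
where $\eta_1=(-\frac25,-\frac3{10})$ and $\eta_2=(\frac25,-\frac3{10})$. It satisfies
$$
\sum_i(\mathbf Pe_i)e_i=\Big(\frac25+\frac4d\Big)e_1\ne0 .
$$
By Schur's lemma, this contraction vanishes on the summands other than $H_1$. Hence $H_1\subset\mathbb P$.

*Step 2: $H_3\subset\mathbb P$.* Let $v\in C_c^\infty(B)^d$ be any field, divergence-free or not. By Step 1, $\Gamma_v$ takes its values in $\mathbb P$. Lemmas 2 and 1(a) then show that $\mathbf P(\varepsilon v)\in\mathbb P$ for small $\varepsilon$. So the quadratic coefficient $U\mapsto\int\Gamma_vT_vU$ lies in $\mathbb P$. By dilation, this holds for any compact support.

Take $v=\chi(x/n)(e_1\cos x_1+e_2\sin x_1)$. For the corresponding periodic field,
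$$
T_vU=(U_1\cos x_1-U_2\sin x_1)e_2-U_3\sin x_1\,e_3,
$$
the last term being absent if $d=2$. By (8), $\mathbb P$ contains the tensor
$$
\mathbf PU=\operatorname{sym}\big(U_1\,e_1\otimes e_2-U_2\,e_2\otimes e_2-U_3\,e_2\otimes e_3\big).
$$
The cubic form $U\cdot(\mathbf PU)U$ takes the value $2i$ at the null vector $U=e_1+ie_2$. Its harmonic part is therefore nonzero, and $H_3\subset\mathbb P$. ∎

### 3.3 A cusp family made of two thin layers

We now consider coefficients $\Gamma=a\mathbf A$ with $a$ scalar. Then $T_\Gamma\phi=K*(a\phi_d)$, where
$$
K=\partial_dS\,e=\frac1{2|\mathbb S^{d-1}|}\,\frac x{|x|^d}\Big(1-d\,\frac{x_d^2}{|x|^2}\Big).
$$
Write $x=(x',x_d)$. The component $K_d$ is even in $x'$ and odd in $x_d$, and $K_d(x',-1)>0$ for $|x'|\le\frac12$. Its Fourier transform in $x'$ is
$$
\widehat{K_d}(\xi',x_d)=-\tfrac14|\xi'|\,x_d\,e^{-|\xi'||x_d|}. \tag{10}
$$
A thin horizontal layer thus hardly acts on itself, while two facing layers interact through a kernel of constant sign.

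Fix a radial probability density $q_1$ on $\mathbb R^{d-1}$ and an even one $\chi$ on $\mathbb R$. We take both to be squares of smooth functions supported in the unit ball. For $0<\varepsilon\le\frac14$ and small $\delta>0$, set
$$
q=\varepsilon^{1-d}q_1(\cdot/\varepsilon),\qquad \mu_1=q(x')\,\delta^{-1}\chi(x_d/\delta),\qquad \mu_2=\mu_1(\cdot-e),
$$
$$
\psi_j=S*(\mu_je),\qquad \phi_j=\partial_d\psi_j=K*\mu_j,\qquad \phi^t=\phi_2-t\phi_1 .
$$
We use the same notation for $\delta=0$. In that case $\mu_1$ and $\mu_2$ are measures on the planes $x_d=0$ and $x_d=1$. We also set
$$
u(x')=\int K_d(x'-z,-1)\,q(z)\,dz,
$$
which is positive for $|x'|\le\varepsilon$.

**Lemma 4.** *Let $\delta=0$. If $\varepsilon$ is small enough, there is $c_*>0$ such that, for all $t$,*
$$
\int\mathcal G(\phi^t\otimes\phi^t)_d\;d(t\mu_1+\mu_2)=c_*\,t(t-1).
$$

*Proof.* The field $\psi_1$ is a single layer potential with smooth density. By scaling,
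$$
|\nabla\psi_1|\le C(|x|+\varepsilon)^{1-d},\qquad \phi_1=K+O(\varepsilon|x|^{-d})\quad\text{for }|x|\ge2\varepsilon. \tag{11}
$$
The integral to be computed equals $-\int\phi^t\otimes\phi^t:\nabla(t\psi_1+\psi_2)$. Set
$$
I_{ijl}=\int\operatorname{sym}(\phi_i\otimes\phi_j):\nabla\psi_l .
$$
The reflection in the $j$-th plane preserves $\phi_j$ and changes the sign of $\psi_j$, so $I_{111}=I_{222}=0$. The reflection in the midplane exchanges $\phi_1$ with $\phi_2$ and $\psi_1$ with $-\psi_2$, so $I_{221}=-I_{112}$ and $I_{122}=-I_{121}$. This proves the formula with $c_*=2I_{121}-I_{112}$.

It remains to find the sign of $c_*$. Let $B_*$ be the ball $|x|<\frac12$. By (11), the complement of $B_*$ contributes $O(1)$ to $I_{121}$ and $I_{112}$ as $\varepsilon\to0$. In $B_*$ we replace $\phi_2$ and $\nabla\psi_2$ by their values at the origin. The error is at most $C\int_{B_*}|x|(|x|+\varepsilon)^{2-2d}=O(|\log\varepsilon|^{d-2})$. By symmetry and incompressibility, these values are
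$$
\phi_2(0)=u(0)\,e,\qquad \nabla\psi_2(0)=u(0)\operatorname{diag}\big(-\tfrac1{d-1},\dots,-\tfrac1{d-1},1\big).
$$
Write $\phi_1=(\phi_1',\phi_{1,d})$. Up to the above errors,
$$
2I_{121}=u(0)\int_{B_*}\big(|\phi_1|^2+\phi_1\cdot\nabla\psi_{1,d}\big),\qquad I_{112}=u(0)\int_{B_*}\Big(\phi_{1,d}^2-\frac{|\phi_1'|^2}{d-1}\Big).
$$
Since $\nabla\cdot\phi_1=0$, the integral of $\phi_1\cdot\nabla\psi_{1,d}$ is a boundary term of size $O(1)$. Therefore
$$
c_*=\frac{d\,u(0)}{d-1}\int_{B_*}|\phi_1'|^2+O(|\log\varepsilon|^{d-2}).
$$
Now $u(0)\to K_d(-e)>0$. By (11), the last integral is at least $c|\log\varepsilon|$ if $d=2$, and at least $c/\varepsilon$ if $d=3$. So $c_*>0$ for small $\varepsilon$. ∎

We fix such an $\varepsilon$.

**Proposition 2.** *For $\delta$ and $s_0$ small enough, there are functions $a_t\in C_c^\infty(B)$, smooth in $t$ and with a common compact support, such that $\Gamma_{s,t}=(1+s)a_t\mathbf A$ is a cusp family.*

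*Proof.* Let $\Sigma_1=\{|x'|\le\varepsilon,\ |x_d|\le\delta\}$ and $\Sigma_2=\Sigma_1+e$. All estimates below are uniform in $t\in[\frac12,2]$. If the $x'$-derivatives of a function $F$ are bounded on $\Sigma_j$ independently of $\delta$, then (10) gives
$$
K_d*(\mu_jF)=O(\delta)\quad\text{on }\Sigma_j, \tag{12}
$$
and the same holds for the $x'$-derivatives of the left side. In particular, $\phi^t_d=u+O(\delta)$ on $\Sigma_1$ and $\phi^t_d=tu+O(\delta)$ on $\Sigma_2$. We may thus define
$$
a=a_t=\frac{t\mu_1-\mu_2}{\phi^t_d},\qquad\text{so that}\qquad \phi^t+T_{a\mathbf A}\phi^t=0 .
$$

*Step 1: kernel and cokernel.* In $L^2(|a|\,dx)$, consider the two equations
$$
v\pm K_d*(av)=0. \tag{13$_\pm$}
$$
The map $\phi\mapsto\phi_d$ sends the kernel of $I+T_{a\mathbf A}$ injectively into the solutions of $(13_+)$. Equation $(13_-)$ is the transpose of $(13_+)$ for the nondegenerate pairing $\int a\,vw$. By the Fredholm alternative it has a solution $w\ne0$. The functional $\Psi(F)=\int a\,w\,F_d$ then annihilates the range of $I+T_{a\mathbf A}$.

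Split $K_d*(av)=Jv+J'v$, where $J$ is the action of each layer on itself and $J'$ its action on the other layer. The kernel $K_d$ is odd and $a$ has constant sign on each layer. So $J$ is skew-adjoint, and $\|(I\pm J)^{-1}\|\le1$.

Let $v$ be a solution of $(13_\pm)$ with norm one, and let $F=\mp J'v$. All derivatives of $F$ are bounded on the layers, uniformly in $\delta$. Since $(I\pm J)(v-F)=\mp JF$, estimate (12) gives $\|v-F\|=O(\delta)$.

As $\delta\to0$, along a subsequence on which $t$ converges, $F$ therefore tends to a nonzero solution of $(13_\pm)$ with $a=t\mu_1/u-\mu_2/(tu)$ and $\delta=0$. Write this solution as $uf_1$ on the first plane and $\pm tuf_2$ on the second. The limit equation reads
$$
f_1=\mathcal Pf_2,\quad f_2=\mathcal Pf_1,\qquad \mathcal Pf(x')=\frac1{u(x')}\int K_d(x'-z,-1)\,q(z)f(z)\,dz .
$$
The operator $\mathcal P$ is an average with a positive kernel. By the maximum principle, $f_1$ and $f_2$ equal the same constant on the support of $q$.

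Thus, for small $\delta$, every unit solution of $(13_\pm)$ is close to a multiple of $(u,\pm tu)$. Two orthogonal solutions cannot both have this property, so $\ker(I+T_{a\mathbf A})=\mathbb R\phi^t$. Moreover, $w$ can be normalized so that $aw$ converges weakly, as $\delta\to0$, to the measure $t\mu_1+\mu_2$ of Lemma 4.

*Step 2: signs.* Note that $F_0=\phi_2$. As $\delta\to0$,
$$
\ell(\phi^t)\to\int qu>0,\qquad \Psi(F_0)\to t\int qu,\qquad \Psi(\phi^t)\to2t\int qu .
$$
By (11) and dominated convergence, $\mathcal G(\phi^t\otimes\phi^t)$ converges in $X$ to its value for $\delta=0$. Hence
$$
\Psi\big(\mathcal G(\phi^t\otimes\phi^t)\big)\to c_*t(t-1).
$$

Fix $\delta$ small and take $s=0$. The first two limits show that $\mathcal M$ is invertible, that $\mathfrak d=0$, and that $\phi$ and $\ell R$ are positive multiples of $\phi^t$ and $\Psi$. The third limit gives
$$
\partial_s\mathfrak d=\ell R\,T_{a\mathbf A}\phi=-\ell R\phi<0 .
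$$
The last limit gives $\kappa<0$ at $t=\frac12$ and $\kappa>0$ at $t=2$. It remains to take $s_0$ small. ∎

### 3.4 Adjusting the residual

From now on $\mu_1$, $\mu_2$ and $Q$ are fixed. For a divergence-free field $Z$, the analogues of $\omega$ and $\Pi$ with zero data are
$$
\omega=\ell R\big(Z+\mathcal G(Z\otimes Z)\big),\qquad \Pi=-\int\phi\otimes\phi:\nabla Z-\int Z\otimes Z:\nabla\beta . \tag{14}
$$

**Proposition 3.** *There is a cusp family of divergence-free fields $Z_\theta\in C_c^\infty(B)^d$, continuous in $C^1$ with respect to $\theta$, such that $\omega<0$ and $\Pi>0$ wherever $\mathfrak d=0$.*

*Proof.* We first rewrite (14) at a point where $\mathfrak d=0$. By (6), $\ell R$ annihilates $(I+T_Z)Z=Z+2\mathcal G(Z\otimes Z)$. The energy identity for $\phi=-\mathcal G(\Gamma_Z\phi)$ gives $\|\nabla\phi\|_{L^2}^2=-\int\phi\otimes\phi:\nabla Z$. Hence
$$
\omega=-\ell R\,\mathcal G(Z\otimes Z),\qquad \Pi=\|\nabla\phi\|_{L^2}^2-\int Z\otimes Z:\nabla\beta . \tag{15}
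$$

Proposition 2 and Lemmas 1–3 provide a cusp family of divergence-free fields $Z^0_\theta$. We add plane waves to it. For $A\in C_c^\infty(B)$ and $i\ne j$, let
$$
z_{ij}[A,N]=(e_i\partial_j-e_j\partial_i)\frac{\sqrt2\,A\sin(Nx_j)}N=\sqrt2\,A\cos(Nx_j)\,e_i+O(1/N).
$$
This field is divergence-free. Choose $\chi_0\in C_c^\infty(B)$ equal to one on the support of $\mu_1$, and distinct integers $p_{ij}\ge2$. For $M_0,M_1>0$, set
$$
Z^n_\theta=Z^0_\theta+M_0\,z_{d1}[\mu_2^{1/2},n]+M_1\sum_{i\ne j}z_{ij}[\chi_0,p_{ij}n],
$$
where $\mu_2^{1/2}$ is a smooth square root of $\mu_2$. If $\theta_n\to\theta$, then, weakly-$*$ in $L^\infty$,
$$
Z^n_{\theta_n}\rightharpoonup Z^0_\theta,\qquad Z^n_{\theta_n}\otimes Z^n_{\theta_n}\rightharpoonup Z^0_\theta\otimes Z^0_\theta+M_0^2\mu_2\,e\otimes e+(d-1)M_1^2\chi_0^2\,I. \tag{16}
$$
The coefficients being uniformly bounded, any sequence $(\phi_n)$ as in Definition 3 is relatively compact in $X$. So the families $Z^n_\theta$ approximate $Z^0_\theta$, and they are cusp families for large $n$.

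Consider points $\theta_n\to\theta$ with $\mathfrak d_n(\theta_n)=0$. At the limit, $\ell RF_0=\ell(\phi)=1$. By (15), (16) and Lemma 1,
$$
\omega_n\to-\ell R\,\mathcal G(Z^0_\theta\otimes Z^0_\theta)-M_0^2 .
$$
We fix $M_0$ so that this is at most $-1$ for all $\theta\in Q$.

Next, $\nabla\beta_n\to\nabla\beta$ in $L^2$ and $\nabla\cdot\beta=0$. By (16), the limit of $\int Z^n_{\theta_n}\otimes Z^n_{\theta_n}:\nabla\beta_n$ is therefore bounded independently of $M_1$ and $\theta$.

To bound $\|\nabla\phi_n\|_{L^2}$ from below, let $N=p_{1d}n$ and use the divergence-free test field
$$
w_n=-N^{-2}(e_1\partial_d-e_d\partial_1)\big(\mu_1\cos(Nx_d)\big).
$$
Its gradient is $\mu_1\cos(Nx_d)\,e_1\otimes e_d+O(1/N)$. Thus
$$
\int\nabla\phi_n:\nabla w_n=\int\Gamma_{Z^n_{\theta_n}}\phi_n:\nabla w_n\ \longrightarrow\ \frac{M_1}{\sqrt2}\int\mu_1\phi_d=\frac{M_1}{\sqrt2}.
$$
It follows that $\liminf\Pi_n\ge cM_1^2-C$, with $c>0$ and $C$ independent of $M_1$ and $\theta$. We fix $M_1$ so that this is at least $1$. By compactness of $Q$, the family $Z^n_\theta$ has the required properties for large $n$. ∎

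## 4 Application to the steady equation and to the backward Euler scheme

### 4.1 Density of the traps

Dividing $y$, $h$ and $\alpha$ by $\nu$, we may assume in the proofs that $\nu=1$.

Let $y_b\in\mathcal V$ be such that $L_b:=L(y_b)$ is invertible. Such fields are dense in $V$, because $L(ty)=I+t(L(y)-I)$ is singular only for a discrete set of $t$. Choose a closed ball $B_0\subset\Omega$ disjoint from the support of $y_b$, and take its center as the origin.

**Lemma 5.** *Let $\mathcal H$ be either $\mathcal G_\Omega$ or $L_b^{-1}\mathcal G_\Omega$. If $\sigma\in L^2$ is supported in $B_0$, then*
$$
\|\mathcal H\sigma-\mathcal G\sigma\|_{H^1(\Omega)}\le C\|\sigma\|_{L^1}.
$$

*Proof.* The divergence-free field $z=\mathcal G_\Omega\sigma-\mathcal G\sigma$ solves
$$
\alpha z-\Delta z+\nabla\pi=-\alpha\mathcal G\sigma\ \text{ in }\Omega,\qquad z=-\mathcal G\sigma\ \text{ on }\partial\Omega .
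$$
The norm of $\mathcal G\sigma$ in $L^{6/5}(\Omega)$ and its $C^1$ norm at a positive distance from $B_0$ are at most $C\|\sigma\|_{L^1}$. The energy estimate for the nonhomogeneous Stokes problem [13, Chap. I, §2] gives the first case.

For the second case, let $w=\mathcal G_\Omega\sigma$. Then $L_b^{-1}w-w=-L_b^{-1}\mathcal G_\Omega(\Gamma_{y_b}w)$. Its norm is at most $C\|w\|_{L^2(\operatorname{supp}y_b)}$, which is at most $C\|\sigma\|_{L^1}$ by the first case. ∎

**Theorem 1.** *Let $\nu>0$, $\alpha\ge0$, $C_0>0$ and $1\le p<d$. The fields $y_*\in\mathcal V$ that are traps for every $h$ with $\|h\|\le C_0$ are dense in $V$ for the $L^p$ norm.*

*Proof.* Let $(\mathcal D_\rho w)(x)=\rho^{-1}w(x/\rho)$, and let $Z=Z_\theta$ be the family of Proposition 3. For small $\rho$, consider
$$
y=y_b+\mathcal D_\rho Z_\theta\in\mathcal V .
$$
Since $\|y-y_b\|_{L^p}=O(\rho^{d/p-1})$, it suffices to find, for each small $\rho$, a value of $\theta$ for which $y$ is a trap. All estimates below are uniform in $\theta\in Q$ and $\|h\|\le C_0$.

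*Step 1: rescaled operators.* For either choice of $\mathcal H$, set $\mathcal H^\rho\sigma=\mathcal D_\rho^{-1}\mathcal H(\rho^{-2}\sigma(\cdot/\rho))$. This rescaling leaves $\mathcal G$ unchanged. Let $\varsigma=\frac{3d}4-1>0$. Lemma 5, the boundedness of $\mathcal H:L^2\to V$ and the Sobolev inequality give
$$
\|\mathcal H^\rho\sigma-\mathcal G\sigma\|_{L^4(\Omega/\rho)}\le C\rho^\varsigma\|\sigma\|_{L^1}\quad\text{if }\operatorname{supp}\sigma\subset B_0/\rho, \tag{17}
$$
$$
\|\mathcal H^\rho\sigma\|_{L^6(\Omega/\rho)}\le C\rho^{d/3-1}\|\sigma\|_{L^2(\Omega/\rho)}. \tag{18}
$$

From now on $\mathcal H=L_b^{-1}\mathcal G_\Omega$. Then $\mathcal D_\rho^{-1}L_b^{-1}L(y)\mathcal D_\rho=I+\mathcal H^\rho(\Gamma_Z\,\cdot)$. Set
$$
\mathcal M^\rho=I+\mathcal H^\rho(\Gamma_Z\,\cdot)+\ell(\cdot)\,\mathcal H^\rho(\mu_2\,e\otimes e).
$$
The compact parts of $\mathcal M$ and $\mathcal M^\rho$ depend only on the restriction of their argument to $B$. So these operators are invertible on $X$ and on $\mathcal D_\rho^{-1}V$, respectively, if and only if they are invertible on $L^4(B)^d$. On the latter space, (17) gives $\|\mathcal M^\rho-\mathcal M\|=O(\rho^\varsigma)$.

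Hence $R^\rho=(\mathcal M^\rho)^{-1}$ exists for small $\rho$, and $R^\rho-R=O(\rho^\varsigma)$ on $L^4(B)^d$. Define $\phi^\rho$, $\mathfrak d^\rho$ and $\kappa^\rho$ as in (5), with $\mathcal H^\rho$ in place of $\mathcal G$. Since $\phi^\rho=\mathcal H^\rho(\mathfrak d^\rho\mu_2\,e\otimes e-\Gamma_Z\phi^\rho)$, a second use of (17) yields
$$
\|\phi^\rho-\phi\|_{L^4(\Omega/\rho)}=O(\rho^\varsigma).
$$

Let $\sigma^\rho=\mathbf 1_{B_0/\rho}\,\phi\otimes\phi$. By the decay of $\phi$,
$$
\|\phi^\rho\otimes\phi^\rho-\sigma^\rho\|_{L^2(\Omega/\rho)}=O(\rho^\varsigma),\qquad \|\sigma^\rho\|_{L^1}=O(|\log\rho|),\qquad \mathcal G\sigma^\rho\to\beta\ \text{ in }X .
$$
We apply (18) to the difference and (17) to $\sigma^\rho$. As $\varsigma+\frac d3-1>0$, we obtain
$$
\mathcal H^\rho(\phi^\rho\otimes\phi^\rho)\to\beta\quad\text{and}\quad \mathcal G_\Omega^\rho(\phi^\rho\otimes\phi^\rho)\to\beta\quad\text{in }L^4(B). \tag{19}
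$$
In particular, $\mathfrak d^\rho\to\mathfrak d$ and $\kappa^\rho\to\kappa$ uniformly on $Q$.

*Step 2: the quantities of Definition 1.* Suppose that $\mathfrak d^\rho(\theta)=0$. As in (6), the kernel of $L(y)$ is spanned by $\mathcal D_\rho\phi^\rho$, and its range is annihilated by
$$
\langle\psi,\cdot\rangle:=\ell R^\rho\mathcal D_\rho^{-1}L_b^{-1}.
$$
With these choices, the number $\kappa$ of Definition 1 is $\kappa^\rho$.

The fields $y_b$ and $\mathcal D_\rho Z$ have disjoint supports. Hence $L_b\mathcal D_\rho Z=\mathcal D_\rho Z$ and $r(y)=r(y_b)+\mathcal D_\rho Z+b(\mathcal D_\rho Z)$. Moreover,
$$
\|\mathcal D_\rho^{-1}L_b^{-1}r(y_b)\|_{L^4}=O(\rho^{1-d/4}),\qquad \|b(\mathcal D_\rho\phi^\rho)\|=O(\rho^{d/2-2}).
$$
The other two numbers of Definition 1 therefore satisfy
$$
\omega^\rho=\ell R^\rho\big(Z+\mathcal H^\rho(Z\otimes Z)\big)+O(\rho^{1-d/4}),
$$
$$
\rho^{4-d}\,\Pi^\rho=-\int\phi^\rho\otimes\phi^\rho:\nabla Z+\int(Z\cdot\nabla Z)\cdot\mathcal G_\Omega^\rho(\phi^\rho\otimes\phi^\rho)+O(\rho^{2-d/2}).
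$$
By (17) and (19), the right sides converge uniformly to the quantities (14). By Proposition 3 and compactness, there is $c>0$ such that, for small $\rho$,
$$
\omega^\rho\le-c\quad\text{and}\quad\rho^{4-d}\,\Pi^\rho\ge c\qquad\text{wherever }\mathfrak d^\rho=0 .
$$

*Step 3: choice of $\theta$.* Fix a small $\rho$. The continuous functions $\mathfrak d^\rho$ and $\kappa^\rho$ do not depend on $h$, and on the sides of $Q$ they have the strict signs of Definition 2. For each small $\eta>0$, the Poincaré–Miranda theorem gives $\theta\in Q$ with $\mathfrak d^\rho=0$ and $\kappa^\rho=-\eta$. Since $\|r(y)\|$ is bounded for fixed $\rho$, we have $0<\gamma\le C_\rho\eta$ at this point. It is a trap if $\eta$ is small. ∎

### 4.2 Failure of every monotone damping

Combining Theorem 1 with Proposition 1 answers the question of the introduction.

**Theorem 2.** *Let $\Omega\subset\mathbb R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. Let $\nu>0$, $\alpha\ge0$, $f\in H^{-1}(\Omega)^d$ and $g\in L^2(\Omega)^d$. There is an open set $\mathcal O\subset V$, dense in $V$ for the $L^p$ norm for every $1\le p<d$, such that the following holds for each $y_0\in\mathcal O$.*

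*(i) For any monotone steps, the sequence (2) is well defined and converges in $V$ to a field $y_\infty$ with*
$$
E(y_\infty)\ge\tfrac12E(y_0)>0,\qquad E'(y_\infty)\ne0 .
$$

*(ii) With the exact line search, $L(y_\infty)$ is singular, and $\lambda_k$ and $\|y_k-y_\infty\|$ tend to zero geometrically.*

*Proof.* For each trap $y_*$, take the open neighborhood given by Proposition 1 and remove the points where $L$ is singular. Let $\mathcal O$ be the union of these open sets. Its closure contains every trap, so Theorem 1 gives the density. ∎

For the backward Euler scheme, the iteration is initialized in [9] with the previous velocity. The datum and the initial guess then vary together.

**Theorem 3.** *Let $\Omega$, $\nu$ and $f$ be as above. Fix $\delta t>0$ and $\alpha=1/\delta t$. There is an open set $\mathcal O'\subset V$, dense in $V$ for the $L^p$ norm for every $1\le p<d$, such that conclusions (i) and (ii) of Theorem 2 hold whenever $y_0=g\in\mathcal O'$.*

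*Proof.* We may assume that $p\ge\frac32$. Let $h(g)$ be the datum associated with $g$. It depends continuously on $g$, and $\|h(g)\|\le C(1+\|g\|_{L^p})$. Given an $L^p$ ball centered at a point of $V$, choose $C_0$ bounding $\|h(g)\|$ on that ball. By Theorem 1, the ball contains a field $y_*$ that is a trap for $h(y_*)$. Proposition 1 applies to $(y_0,h)=(g,h(g))$ for all $g$ close to $y_*$ in $V$ with $L(g)$ invertible. We take for $\mathcal O'$ the union of these open sets. ∎

The folds just constructed have two further consequences.

**Corollary 1.** *Let $\Omega$, $\nu$ and $\alpha$ be as in Theorem 2, and let $g=0$. There is $f\in H^{-1}(\Omega)^d$ for which (1) has at least two solutions. There is also $f\in H^{-1}(\Omega)^d$ for which $E$ has a strict local minimizer that does not solve (1).*

*Proof.* Every $h\in V$ comes from some $f$. Let $y_*$ be given by Theorem 1, with $\|\phi\|=\|\psi\|=1$. By (3), $r(y_*+\phi)=r(y_*-\phi)$, and this common value vanishes for a suitable $h$.

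Next choose $h$ so that $r(y_*)=\eta\psi$ with $\eta\kappa>0$. Then
$$
2E(y_*+z)=\eta^2+\|L(y_*)z\|^2+2\eta\langle\psi,b(z)\rangle+O(\|z\|^3).
$$
Write $z=a\phi+z'$ with $z'\perp\phi$. The quadratic part is at least
$$
c\|z'\|^2+2\eta\kappa a^2-C|\eta|\,\|z'\|\,(|a|+\|z'\|),
$$
which is coercive for small $|\eta|$. ∎

### 4.3 Additional comments

**1)** Theorem 2 is not explained by multiple solutions or by local minima. Since $\langle b(y),y\rangle=0$, zero data give
$$
E'(y)\cdot y=\|y\|^2+2\|b(y)\|^2 .
$$
The only critical point of $E$ is then the solution $y=0$. The failure comes from the Newton direction, which becomes almost orthogonal to the gradient near a trap.

**2)** Our results are compatible with the theorems of [9]. There $g$ is fixed first, $\alpha$ is then taken large, and $y_0=g$. In Theorem 3 the time step is fixed first. What fails is convergence from an arbitrary initial guess. If $f=0$, the set $\mathcal O'$ contains fields $g$ with $\|h(g)\|$ arbitrarily small, and for these the Euler step has a unique solution.

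**3)** The exponent $d$ in Theorem 1 cannot be increased. By the Hölder and Sobolev inequalities, $\|L(y)-I\|\le C\|y\|_{L^p}$ for $p\ge3$ if $d=3$, and for $p>2$ if $d=2$. A small ball for these norms therefore contains no trap. We do not settle the case $p=d=2$.

**4)** In a trap, the increments $\|y_{k+1}-y_k\|$ tend to zero while the residual stays away from zero. A stopping test based only on increments would accept $y_\infty$ as a solution.

## 5 Conclusions and perspectives

No line search that keeps the least-squares functional $E$ nonincreasing makes Newton's method globally convergent for (1), or even convergent from a generic initial guess. This holds in every bounded Lipschitz domain of dimension two or three and for all data. For fixed data, no reduction of the time step removes the obstruction. A convergence theorem for (2) with monotone steps must therefore restrict the initial guess, and closeness to the solution in $L^p$ with $p<d$ is not a sufficient restriction.

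Our traps oscillate on several scales and are far from the solution in $V$. We have no useful estimate of the size of their basins. The very small steps recorded in [9, Table 3] resemble the behavior described in Proposition 1, but we have not shown that they have the same cause. It would be interesting to compute $\gamma$ along those experiments, and to determine whether the undamped method converges from a generic initial guess when the data are small.
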